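\documentclass[12pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[left=3cm, right=3cm, bottom=3cm]{geometry}
\usepackage[colorlinks=true, linkcolor=blue, citecolor=blue]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}

\begin{document}

\title{Stability for LSI from the transport remainder}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $f\,d\gamma$ be a probability measure with $\sqrt f\in H^1(d\gamma)$, and let $T$ be its Brenier map onto the Gaussian measure $\gamma$ on $\R^n$. We show that the field $T-x+\nabla\ln f$ alone controls the distance to the optimizers of the logarithmic Sobolev inequality. The constants are dimension-free for the Hellinger and total variation distances, and of the optimal order $n$ for the squared Euclidean $H^1$ distance.
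\end{abstract}
\maketitle

\section{Introduction}

Let $d\gamma=\varphi\,dx$ with $\varphi=(2\pi)^{-n/2}e^{-|x|^2/2}$. A real function $u\in H^1(d\gamma)$ is \emph{normalized} if $f=u^2$ is a probability density with respect to $\gamma$, and \emph{centered} if $\int xf\,d\gamma=0$. Dolbeault, Esteban, Figalli, Frank, and Loss \cite{DEFFL} proved that, for normalized $u$ and a constant $\kappa>0$ independent of $n$,
\begin{equation}\label{deffl}
\delta(f):=\frac12\int\frac{|\nabla f|^2}{f}\,d\gamma-\int f\ln f\,d\gamma\ \ge\ \kappa\inf_{a,c}\int|u-ce^{a\cdot x}|^2d\gamma .
\end{equation}
Indrei \cite{I1} showed that if $u_k$ is normalized and centered and $\delta(u_k^2)\to0$, then $|u_k|\to1$ in $H^1(d\gamma)$ exactly when the second moments converge to $n$, and that this can fail. His proof of the failure uses the Brenier map $T$ from $f\,d\gamma$ to $d\gamma$ and the remainders
$$
R_p(f):=\int|T(x)-x+\nabla\ln f|^p\,f\,d\gamma,\qquad p=1,2 .
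$$
They come from Cordero-Erausquin's proof of the LSI \cite{C1}. Call a normalized $u$ \emph{regular} if it is smooth and positive and $\nabla\ln u$ is bounded. For regular $u$ that proof gives
\begin{equation}\label{split}
\delta(f)=\tfrac12R_2(f)+J(f),\qquad J(f):=\int\big(\tr DT-n-\ln\det DT\big)f\,d\gamma\ge0,
\end{equation}
and $R_1^2\le R_2\le2\delta$ holds for every normalized $u\in H^1(d\gamma)$.

In transport proofs of stability, such as \cite{IM}, closeness to an optimizer is extracted from $J$ under extra hypotheses on $f$. The terms $R_p$ serve to pass between $T-x$ and $\nabla\ln f$. We ask the following question.

\medskip
\emph{Does $R_2$, or even $R_1$, control the distance to the optimizers by itself?}
\medskip

The equation $R_p=0$ says only that $-\ln(f\varphi)$ is the Brenier potential, that is, a convex function with moment measure $\gamma$ in the sense of \cite{CK}. So the question concerns the stability of a Monge--Amp\`ere equation, among densities that need not be log-concave. The answer is yes for both remainders, with no further hypothesis on $f$. For $J$ the answer is no.

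The optimal densities are $E_a(x)=e^{a\cdot x-|a|^2/2}$. Set
$$
\tau_au(x)=u(x+a)\,e^{-a\cdot x/2-|a|^2/4}.
$$
This isometry of $L^2(d\gamma)$ translates the measure $f\,d\gamma$ by $-a$. It preserves $\delta$, $R_1$, $R_2$, and sends $\sqrt{E_a}$ to $1$. Throughout, $C$ and $c$ are positive numerical constants, independent of $n$ and $u$.

\begin{theorem}\label{t1}
Let $u\in H^1(d\gamma)$ be normalized and $f=u^2$. There are $a\in\R^n$ and $w\in\{\tau_au,-\tau_au\}$ with both of the following properties.

\noindent 1. With respect to the Gaussian measure,
$$
\int|w-1|^2d\gamma+\int\min\{|\nabla w|^2,w^2\}\,d\gamma\le C\,R_2(f).
$$

\noindent 2. With respect to the Lebesgue measure,
$$
\int\big|\nabla(w\sqrt\varphi)-\nabla\sqrt\varphi\big|^2dx\le C\,n\,R_2(f).
$$
\end{theorem}

\begin{theorem}\label{t2}
If $u\in H^1(d\gamma)$ is normalized and $f=u^2$, then
$$
\inf_{a\in\R^n}\int|f-E_a|\,d\gamma\le C\int|T(x)-x+\nabla\ln f|\,f\,d\gamma .
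$$
\end{theorem}

\begin{corollary}\label{cor}
Let $u\in H^1(d\gamma)$ be normalized and centered, $f=u^2$, and $W=W_2(f\,d\gamma,d\gamma)$, so that $W^2\le n+\int|x|^2f\,d\gamma$. Then
$$
\big\||u|-1\big\|_{L^2(d\gamma)}+\|f-1\|_{W^{1,1}(d\gamma)}\le C(1+W)\,R_2(f)^{1/2}.
$$
\end{corollary}

\begin{theorem}\label{t3}
\noindent 1. The exponents in Theorems \ref{t1} and \ref{t2} and in Corollary \ref{cor} are optimal, even if $R_1^2$ and $R_2$ are replaced by $\delta$.

\noindent 2. In Theorem \ref{t1}, even with $\delta$ on the right, the factor $n$ cannot be replaced by $o(n)$, and $\min\{|\nabla w|^2,w^2\}$ cannot be replaced by $w^2\omega(|\nabla w|/|w|)$ with $\omega\ge0$ nondecreasing and unbounded.

\noindent 3. There are positive, normalized, centered $u_k$ with $\delta(u_k^2)\to0$ and $u_k\not\to1$ in $L^2(d\gamma)$.

\noindent 4. For $n=1$ there are regular $u_k$ with $R_2(u_k^2)\to0$ and $\delta(u_k^2)\to\infty$. There are also regular $u_k$ with $J(u_k^2)\to0$ and $\liminf_k\inf_a\|u_k^2-E_a\|_{L^1(d\gamma)}\ge1$.

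\noindent 5. For $n=1$ the quantity $\inf_a\int\min\{|\nabla\ln f-a|,1\}f\,d\gamma$ is not bounded by a constant multiple of $R_1(f)$.
\end{theorem}

The positive results rest on the next lemma. It says that the displacement of the Brenier map is nearly constant outside a set of small mass.

\begin{lemma}\label{key}
Let $u$ be regular, $d\mu=f\,d\gamma$, and $V(x)=x-T(x)$. Then
$$
Q:=\iint\min\{|V(x)-V(x')|^2,1\}\,d\mu(x)\,d\mu(x')\le C\min\{R_1(f),R_2(f)\}.
$$
\end{lemma}

Part 1 of Theorem \ref{t1} strengthens \eqref{deffl} on both sides. It adds a gradient term, and it replaces the deficit by a quantity that can tend to zero while the deficit tends to infinity. We do not use \eqref{deffl}, so we also obtain a transport proof of it, with no symmetrization or Bianchi--Egnell expansion.

Stability in $H^1(d\gamma)$ needs a hypothesis, such as a Poincar\'e inequality \cite{FIL}, a fourth moment bound \cite{I1}, or a Gaussian moment bound \cite{BDS1}; see \cite{Kim,ELS} for counterexamples and \cite{BDS2} for a survey. Part 2 of Theorem \ref{t1} shows that stability in the Euclidean $H^1$ norm needs none. In that norm Wei and Wu \cite{WW} studied approximate solutions of the Euler--Lagrange equation in fixed dimension. Recent work on the full deficit includes the existence of extremals for \eqref{deffl} \cite{DS} and stability in the Bakry--\'Emery setting \cite{KP,MR}.

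Indrei \cite{I2} proved $W^{1,1}$ stability for $n=1$, under a second moment bound, with the rate $\delta^{1/4}$. Whether this exponent is optimal is asked in \cite[\S3.2.3]{BDS2}. By Corollary \ref{cor}, the optimal rate is $\delta^{1/2}$ in every dimension. Part 3 of Theorem \ref{t3} shows that the factor $1+W$ cannot be dropped. In particular, the centered inequality in \cite[Lemma 1.3]{I1} implies \eqref{deffl}, which is the direction proved there, but it is false without a moment bound. Corollary \ref{cor} supplies it in the form needed for the fourth moment theorem of \cite{I1}.

The closest earlier estimate is due to Kolesnikov \cite[Theorem 3.1 and \S5.2]{K}: $R_2$ bounds $\int\|DT-\Id\|^2f\,d\gamma$. We use it in Theorem \ref{t1}. It cannot give stability by itself, since this integral, like $J$, may be small when $\gamma$ is cut in two and the halves are moved apart. Lemma \ref{key} excludes such gaps by testing the remainder against bounded monotone functions of $V$. The test function $V$ itself produces the matrix $DT+(DT)^{-1}-2\,\Id$ of Bolley, Gentil, and Guillin \cite{BGG}. The idea of applying an $L^1$ Poincar\'e inequality to the displacement goes back to \cite{BK,FMP}, and was used for Talagrand's inequality in \cite{FIL,C2}. By part 5 of Theorem \ref{t3}, Theorem \ref{t2} cannot come from the corresponding gradient bound. Its proof combines hypercontractivity with the full Gaussian isoperimetric inequality.

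\section{Proofs}

We write $\|\cdot\|_p$ for the norm of $L^p(d\gamma)$. For matrices, $\|\cdot\|$ is the Hilbert--Schmidt norm and $\|\cdot\|_{op}$ the operator norm. Fix a smooth radial function $\chi$, nonincreasing in $|z|$, with $\chi=1$ for $|z|\le1$, $\chi=0$ for $|z|\ge2$, and $|\nabla\chi|\le2$.

We use the following standard facts \cite{BGL}. Let $\mathcal I(s)=\mathcal I(1-s)=s\sqrt{\ln(e/s)}$ for $s\le\frac12$. The Gaussian isoperimetric inequality and the coarea formula give, for $h\in W^{1,1}(d\gamma)$,
\begin{equation}\label{iso}
\int_\R\mathcal I(\gamma\{h>t\})\,dt\le C\|\nabla h\|_1 .
\end{equation}
In particular, if $b$ is a median or the mean of $h$,
\begin{equation}\label{cheeger}
\|h-b\|_1\le C\|\nabla h\|_1 .
\end{equation}
For $h\in H^1(d\gamma)$, integration by parts gives
\begin{equation}\label{weight}
\int|\nabla(h\sqrt\varphi)|^2dx+\frac14\|xh\|_2^2=\|\nabla h\|_2^2+\frac n2\|h\|_2^2 .
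\end{equation}

Let $u$ be regular, $\rho=f\varphi$, and $d\mu=\rho\,dx$. The Brenier map between two smooth positive densities on $\R^n$ is a smooth diffeomorphism \cite[Corollary 5]{CF}. Thus $A=DT$ is symmetric and positive definite. Set
$$
V=x-T,\qquad r=\nabla\ln f-V=T+\nabla\ln\rho,
$$
$$
M=A+A^{-1}-2\,\Id=(\Id-A)(A^{-1}-\Id)\ge0,\qquad\sigma=\tr M .
$$
Then $R_p=\int|r|^pd\mu$. If $\lambda>0$ and $s=\lambda+\lambda^{-1}-2$, then $|\lambda-1|^2\le s(1+|\lambda-1|)$, so $|\lambda-1|\le\sqrt s+s$. Applying this to the eigenvalues of $A$ and $A^{-1}$,
\begin{equation}\label{eig}
\|A-\Id\|\le\sqrt\sigma+\sigma,\qquad\|A^{-1}-\Id\|\le\sqrt\sigma+\sigma .
\end{equation}

If $\zeta\in L^2(\mu)$ is a $C^1$ vector field whose divergence is nonnegative or $\mu$-integrable, then
\begin{equation}\label{ibp}
\int\dv\zeta\,d\mu=-\int\zeta\cdot\nabla\ln\rho\,d\mu .
\end{equation}
To see this, multiply $\zeta$ by $\chi(x/k)$ and let $k\to\infty$. The same holds for $\gamma$. Applying \eqref{ibp} to $T$, and its version for $\gamma$ to $T^{-1}$, shows that $A,A^{-1}\in L^1(\mu)$. Identity \eqref{split} follows by integrating the Monge--Amp\`ere equation $\ln f=x\cdot V-\frac12|V|^2+\ln\det A$ and using \eqref{ibp} with $\zeta=V$.

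Kolesnikov's theorem \cite[Theorem 3.1]{K}, for the target $\gamma$, states that $\int\|A\|^2d\mu\le\int|\nabla\ln\rho|^2d\mu$ whenever the right side and the second moment of $\mu$ are finite. By \eqref{ibp}, $R_2=n-2\int\tr A\,d\mu+\int|\nabla\ln\rho|^2d\mu$. Hence
\begin{equation}\label{kol}
\int\|A-\Id\|^2d\mu\le R_2 .
\end{equation}

\begin{proof}[Proof of Lemma \ref{key}]
Let $\zeta$ be a bounded $C^1$ vector field with $D\zeta$ and $D\zeta\,A^{-1}$ in $L^1(\mu)$. Gaussian integration by parts in the variable $y=T(x)$ gives
$$
\int T\cdot\zeta\,d\mu=\int y\cdot\zeta(T^{-1}y)\,d\gamma(y)=\int\tr(D\zeta\,A^{-1})\,d\mu .
$$
Together with \eqref{ibp}, this yields
\begin{equation}\label{id}
\int r\cdot\zeta\,d\mu=\int\tr\big[D\zeta\,(A^{-1}-\Id)\big]\,d\mu .
\end{equation}
Let $F(z)=z/\sqrt{1+|z|^2}$. Then $|F(z)|\le\min\{|z|,1\}$, and $DF(z)$ is symmetric with $(1+|z|^2)^{-3/2}\Id\le DF(z)\le\Id$. For $a\in\R^n$ and $t>0$ take $\zeta=F((V-a)/t)$. Since $DV=\Id-A$, the right side of \eqref{id} equals $t^{-1}\int\tr[DF\,M]\,d\mu$, and the integrand is nonnegative. As $5^{3/2}<12$,
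\begin{equation}\label{loc}
\int_{\{|V-a|\le2t\}}\sigma\,d\mu\le12\,t\int|r|\min\Big\{\frac{|V-a|}t,1\Big\}\,d\mu .
\end{equation}

Now let $t$ be the larger of $1$ and a median of $|V(x)-V(x')|$ under $\mu\otimes\mu$. With all double integrals taken against $\mu\otimes\mu$, put
$$
Z=\frac{V(x)-V(x')}t,\qquad q=\min\{|Z|,1\},\qquad K=\iint q^2,\qquad\beta=\iint|r(x)|\,q .
$$
Using \eqref{loc} with $a=V(x')$ and integrating in $x'$,
\begin{equation}\label{loc2}
\iint_{\{|Z|\le2\}}\sigma(x)\le12\,t\beta .
\end{equation}

We regard $Z$ as a function of $(y,y')=(T(x),T(x'))$, which is a standard Gaussian vector in $\R^{2n}$, and differentiate in these variables. By \eqref{eig},
$$
t\,\|DZ\|\le(\sqrt\sigma+\sigma)(x)+(\sqrt\sigma+\sigma)(x').
$$
Consider the bounded $C^1$ functions
$$
h_0=1-\chi(Z),\qquad h_i=\chi(Z)\,Z_i|Z_i|\quad(1\le i\le n).
$$
Each has median zero. Indeed, $h_0$ vanishes with probability at least $\frac12$ by the choice of $t$, and the other $h_i$ change sign when $y$ and $y'$ are exchanged. Moreover $\sum_{i=0}^n|h_i|=1-\chi(Z)+\chi(Z)|Z|^2\ge q^2$. By the Cauchy--Schwarz inequality in the index $i$,
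$$
\sum_{i=0}^n|\nabla h_i|\le\Big(2\chi(Z)|Z|+(1+|Z|^2)\,|(\nabla\chi)(Z)|\Big)\|DZ\|\le14\,q\,\|DZ\|\,\mathbf 1_{\{|Z|\le2\}} .
$$
We apply \eqref{cheeger} in $\R^{2n}$ to each $h_i$ and sum. By the symmetry in $x,x'$, \eqref{loc2}, and $t\ge1$,
$$
K\le\frac Ct\iint_{\{|Z|\le2\}}q\,(\sqrt\sigma+\sigma)(x)\le C\big(\sqrt{K\beta}+\beta\big).
$$
Hence $K\le C\beta$. Since $\beta\le\min\{R_1,\sqrt{R_2K}\}$, we get $K\le C\min\{R_1,R_2\}$. If $t=1$, then $Q=K$. If $t>1$, then $t$ is a median, so $K\ge\frac12$ and $Q\le1\le2K$.
\end{proof}

For regular $u$, some value $a=V(x')$ satisfies
\begin{equation}\label{center}
\int\min\{|V-a|^2,1\}\,d\mu\le Q .
\end{equation}
Call $u$ \emph{well placed} if \eqref{center} holds with $a=0$. The displacement of $\tau_au$ is $V(\cdot+a)-a$, so \eqref{center} says that $\tau_au$ is well placed. For well placed $u$ we use the cutoff $\theta=\chi(V)$. It satisfies
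$$
\nabla\theta=(\Id-A)\,(\nabla\chi)(V),\qquad|\nabla\theta|\le(1+3\sigma)\mathbf 1_{\{1\le|V|\le2\}},
$$
by \eqref{eig}. Also $1-\theta$ and $\theta|V|^2$ are at most $4\min\{|V|^2,1\}$. Thus Lemma \ref{key}, together with \eqref{loc} for $a=0$ and $t=1$, gives
\begin{equation}\label{good}
\int\Big((1-\theta)+\theta|V|^2+\sigma\mathbf 1_{\{|V|\le2\}}+|\nabla\theta|\Big)d\mu\le C\min\{R_1,R_2\}.
\end{equation}
By \eqref{kol} we also have
\begin{equation}\label{good2}
\int|\nabla\theta|^2d\mu\le4R_2 .
\end{equation}

\begin{lemma}\label{approx}
Let $u\ge0$ be normalized in $H^1(d\gamma)$. There are regular $u_k\to u$ in $H^1(d\gamma)$, and then $u_kV_k\to uV$ and $u_kr_k\to ur$ in $L^2(d\gamma)$. In particular $R_1$, $R_2$, and $W_2(u_k^2d\gamma,d\gamma)$ converge to their values at $u$.
\end{lemma}

\begin{proof}
Approximate $u$ by nonnegative functions in $C_c^\infty$, add small positive constants, and normalize. By \eqref{weight}, $xu_k\to xu$ in $L^2(d\gamma)$. Since $uV=xu-uT$ and $ur=2\nabla u-uV$, it suffices to show $u_kT_k\to uT$.

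By the stability of optimal plans under weak convergence \cite[Theorem 5.20]{V} and their uniqueness, $(\mathrm{id},T_k)_\#\mu_k$ converges weakly to $(\mathrm{id},T)_\#\mu$. The second marginal is always $\gamma$, so $\int T_k\cdot\zeta\,d\mu_k\to\int T\cdot\zeta\,d\mu$ for bounded continuous $\zeta$. Since $\|u_kT_k\|_2^2=\|uT\|_2^2=n$ and $\|u_k-u\|_2\to0$, it follows that
$$
\int u_kT_k\cdot u\zeta\,d\gamma\to\int uT\cdot u\zeta\,d\gamma .
$$
By density in $L^2(\mu)$ this extends to $\zeta=T$, and so $\|u_kT_k-uT\|_2\to0$. Finally, $R_1=\int u|ur|\,d\gamma$, $R_2=\|ur\|_2^2$, and $W_2=\|uV\|_2$.
\end{proof}

The entropy is lower semicontinuous, so this also extends $R_2\le2\delta$ from regular $u$ to all normalized $u$.

\begin{proof}[Proof of Theorem \ref{t1}]
Suppose first that $u$ is regular and well placed, and set $v=\theta u$. Then
$$
0\le v\le u,\qquad\nabla u=\tfrac12u(r+V),\qquad\nabla v=\tfrac12v(r+V)+u\nabla\theta .
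$$
By \eqref{good} and \eqref{good2},
\begin{equation}\label{v1}
\|\nabla v\|_2^2+\|u-v\|_2^2\le CR_2 .
\end{equation}
Let $\bar v\ge0$ be the mean of $v$. The Gaussian Poincar\'e inequality gives $\|v-\bar v\|_2^2\le CR_2$. Also $|1-\bar v|\le\|u-\bar v\|_2$, because $\|u\|_2=1$. Together with \eqref{weight}, this shows
\begin{equation}\label{v2}
\|v-1\|_2^2+\|u-1\|_2^2\le CR_2,\qquad\|x(v-1)\|_2^2\le CnR_2 .
\end{equation}
Furthermore,
\begin{equation}\label{v3}
\int\min\{|\nabla u|^2,u^2\}\,d\gamma\le\int\big(|r|^2+\min\{|V|^2,1\}\big)d\mu\le CR_2 .
\end{equation}

For the Euclidean gradient, write
$$
2\varphi^{-1/2}\,\nabla\big((u-1)\sqrt\varphi\big)=ur-uT+x=ur+vV-x(v-1)-(u-v)T .
$$
The first three terms on the right have squared $L^2(d\gamma)$ norm at most $CnR_2$. Let $P=\|(u-v)T\|_2\le\sqrt n$. We use $T=r-\nabla\ln\rho$ and apply \eqref{ibp} to $(1-\theta)^2T$:
$$
P^2=\int(1-\theta)^2\,T\cdot r\,d\mu-2\int(1-\theta)\,T\cdot\nabla\theta\,d\mu+\int(1-\theta)^2\tr A\,d\mu .
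$$
Since $\tr A\le2n+\|A-\Id\|^2$, the estimates \eqref{kol}, \eqref{good}, \eqref{good2} give $P^2\le5P\sqrt{R_2}+CnR_2$. Therefore $P^2\le CnR_2$, and
\begin{equation}\label{v4}
\int\big|\nabla\big((u-1)\sqrt\varphi\big)\big|^2dx\le CnR_2 .
\end{equation}

Now let $u$ be arbitrary. With $w=u$, the left side in part 1 is at most $5$. The left side in part 2 is at most $R_2+\frac32n$, because $2|\nabla(u\sqrt\varphi)|=|r-T|\sqrt\rho$. We may thus assume that $R_2$ is smaller than a numerical constant.

Take regular $u_k\to|u|$ as in Lemma \ref{approx}, and $a_k$ such that $\tau_{a_k}u_k$ is well placed. By \eqref{v2}, $\int u_k\sqrt{E_{a_k}}\,d\gamma\ge\frac12$ for large $k$. Since $\sqrt{E_a}\rightharpoonup0$ in $L^2(d\gamma)$ as $|a|\to\infty$, a subsequence of $a_k$ converges to some $a$. Multiplication by $\sqrt\varphi$ conjugates $\tau_a$ to a translation of $L^2(dx)$, and $\nabla\tau_ah=\tau_a(\nabla h-\frac a2h)$. Hence $\tau_{a_k}u_k\to|\tau_au|$ in $H^1(d\gamma)$. It follows that \eqref{v3} and, by \eqref{weight}, \eqref{v4} hold for $|\tau_au|$. A weak $H^1(d\gamma)$ limit point $v$ of the corresponding functions $v_k$ satisfies $0\le v\le|\tau_au|$ and \eqref{v1}, with $|\tau_au|$ in place of $u$.

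It remains to treat the sign. For $w=\pm\tau_au$ put
$$
\tilde v=\max\{-v,\min\{w,v\}\}=v\operatorname{sgn}w\in H^1(d\gamma),
$$
and choose the sign so that $\int\tilde v\,d\gamma\ge0$. We have $|\nabla\tilde v|=|\nabla v|$ and $|w-\tilde v|=|w|-v$ almost everywhere. So the pair $(w,\tilde v)$ satisfies \eqref{v1}, and hence \eqref{v2} by the same argument. With \eqref{v3}, this proves part 1.

Almost everywhere on $\{w\ge0\}$, the integrand in part 2 is that of $|w|$. Almost everywhere on $\{w<0\}$ we have $\tilde v\le0$, and so
$$
\big|\nabla((w-1)\sqrt\varphi)\big|\le\big|\nabla((|w|-1)\sqrt\varphi)\big|+|x|\,|\tilde v-1|\sqrt\varphi .
$$
Part 2 follows from \eqref{v4} for $|w|$ and \eqref{v2} for $\tilde v$.
\end{proof}

\begin{remark}
By \eqref{weight}, the function $w$ of Theorem \ref{t1} satisfies
$$
\Big|\int|\nabla w|^2d\gamma-\frac14\int|x|^2|w-1|^2d\gamma\Big|\le CnR_2(f).
$$
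Up to an error linear in $R_2$, the only obstruction to stability in $H^1(d\gamma)$ is therefore a second moment. This is a quantitative counterpart of the criterion in \cite{I1}.
\end{remark}

Theorem \ref{t2} needs a linear estimate. Let $L=\Delta-x\cdot\nabla$ and $P_t=e^{tL}$, both acting componentwise on vector fields. We use \cite{BGL}
$$
\nabla P_t=e^{-t}P_t\nabla,\qquad|\nabla P_t\psi|\le\frac{e^{-t}\|\psi\|_\infty}{\sqrt{1-e^{-2t}}},\qquad\|P_t\psi\|_{1+e^{2t}}\le\|\psi\|_2 .
$$
The last inequality is Nelson's hypercontractivity theorem. A smooth vector field $\xi$ is \emph{admissible} if $|\xi|$, $\|D\xi\|_{op}$, and $|L\xi|$ are everywhere at most $1$.

\begin{lemma}\label{lin}
Let $g\in L^2(d\gamma)\cap W^{1,1}(d\gamma)$, and suppose that $|\int\nabla g\cdot L\xi\,d\gamma|\le\varepsilon$ for all admissible $\xi$. Then $\|g-\ell\|_1\le C\varepsilon$ for some affine function $\ell$.
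\end{lemma}

\begin{proof}
We may assume $\int g\,d\gamma=0$. Let $h=g-\int_0^\infty P_tg\,dt$, which belongs to $L^2(d\gamma)\cap W^{1,1}(d\gamma)$. Given a field $\zeta\in C_c^\infty$ with $|\zeta|\le1$, set $\xi=\int_0^\infty e^{-t}P_t\zeta\,dt$. Then $\xi-L\xi=\zeta$ and $|\xi|\le1$. Applying the gradient bound to the component of $\zeta$ in each direction,
$$
\|D\xi\|_{op}\le\int_0^\infty\frac{e^{-2t}}{\sqrt{1-e^{-2t}}}\,dt=1 .
$$
So $\xi/2$ is admissible. The commutation rule and the symmetry of $P_t$ give
$$
\int\nabla h\cdot\zeta\,d\gamma=\int\nabla g\cdot(\zeta-\xi)\,d\gamma=-\int\nabla g\cdot L\xi\,d\gamma .
$$
Thus $\|\nabla h\|_1\le2\varepsilon$.

By duality, it suffices to show $\int g\psi\,d\gamma\le C\varepsilon$ whenever $|\psi|\le1$ and $\psi$ is orthogonal to the affine functions. For such $\psi$ we have $\|P_t\psi\|_2\le e^{-2t}$, so we may define
$$
\Psi=\psi+\int_0^\infty e^tP_t\psi\,dt .
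$$
On Hermite polynomials of degree $k\ge2$, the maps $g\mapsto h$ and $\psi\mapsto\Psi$ are multiplication by $\frac{k-1}k$ and $\frac k{k-1}$. Therefore $\int g\psi\,d\gamma=\int h\Psi\,d\gamma$.

Let $p\ge2$ and $e^{2t_0}=p-1$. For $t\le t_0$ we use $\|P_t\psi\|_p\le1$. For $t\ge t_0$, hypercontractivity gives $\|P_t\psi\|_p\le e^{-2(t-t_0)}$. Hence
$$
\|\Psi\|_p\le1+(e^{t_0}-1)+e^{t_0}\le2\sqrt p .
$$
If $\gamma(B)=s\in(0,\frac12]$, H\"older's inequality with $p=2\ln(e/s)$ yields $|\int_B\Psi\,d\gamma|\le C\mathcal I(s)$. Since $\int\Psi\,d\gamma=0$, the same bound holds for $s>\frac12$. By the layer cake formula and \eqref{iso},
$$
\int h\Psi\,d\gamma=\int_\R\int_{\{h>t\}}\Psi\,d\gamma\,dt\le C\int_\R\mathcal I(\gamma\{h>t\})\,dt\le C\varepsilon .
$$
\end{proof}

\begin{proof}[Proof of Theorem \ref{t2}]
Both sides are invariant under $\tau_a$, and the left side is continuous with respect to $f\in L^1(d\gamma)$. By Lemma \ref{approx} we may assume that $u$ is regular and well placed. We may also assume $\varepsilon:=R_1\le1$. Below, $O(\varepsilon)$ denotes a quantity of modulus at most $C\varepsilon$.

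Let $g=\theta f$. Then $g\in L^2(d\gamma)$ since $\nabla\ln f$ is bounded, and $\nabla g=f(\theta V+\theta r+\nabla\theta)$. By \eqref{good},
\begin{equation}\label{g}
\|f-g\|_1+\|\nabla g-f\theta V\|_1\le C\varepsilon .
\end{equation}
Let $\xi$ be admissible. By \eqref{ibp} for the field $\theta\,(D\xi)^{\top}V$,
$$
\int\theta V\cdot L\xi\,d\mu=\int\theta\tr[D\xi\,(A-\Id)]\,d\mu-\int V\cdot D\xi\,(\nabla\theta+\theta V+\theta r)\,d\mu .
$$
We have $|V|\le2$ on the support of $\theta$, so the last integral is $O(\varepsilon)$ by \eqref{good}. Since $A-\Id=M-(A^{-1}-\Id)$, \eqref{g} gives
\begin{equation}\label{two}
\int\nabla g\cdot L\xi\,d\gamma=\int\theta\tr[D\xi\,M]\,d\mu-\int\theta\tr[D\xi\,(A^{-1}-\Id)]\,d\mu+O(\varepsilon).
\end{equation}
As $M\ge0$ and $\|D\xi\|_{op}\le1$, we have $|\tr[D\xi\,M]|\le\sigma$. So the first integral on the right is $O(\varepsilon)$. For the second, \eqref{id} with $\zeta=\theta\xi$ gives
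$$
\int\theta\tr[D\xi\,(A^{-1}-\Id)]\,d\mu=\int\theta\,r\cdot\xi\,d\mu-\int(\nabla\chi)(V)\cdot M\xi\,d\mu .
$$
This is $O(\varepsilon)$ too, because $|(\nabla\chi)(V)\cdot M\xi|\le2\sigma\mathbf 1_{\{|V|\le2\}}$.

Thus \eqref{two} is $O(\varepsilon)$, and Lemma \ref{lin} applies. By \eqref{g}, $f$ is within $C\varepsilon$ of an affine function in $L^1(d\gamma)$. Since $\int f\,d\gamma=1$, there is $b\in\R^n$ with
$$
\|f-1-b\cdot x\|_1\le C\varepsilon .
$$
Also $\|\nabla g\|_1\le C\sqrt\varepsilon$ by \eqref{good} and \eqref{g}, so $\|f-1\|_1\le C\sqrt\varepsilon$ by \eqref{cheeger}. Hence $\sqrt{2/\pi}\,|b|=\|b\cdot x\|_1\le C\sqrt\varepsilon$, and
$$
\|E_b-1-b\cdot x\|_1\le\|E_b-1-b\cdot x\|_2=\big(e^{|b|^2}-1-|b|^2\big)^{1/2}\le C\varepsilon .
$$
Therefore $\|f-E_b\|_1\le C\varepsilon$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Let $u$ be regular, not necessarily centered, with barycenter $b=\int V\,d\mu$. We have $\iint|V(x)-V(x')|^2\le2W^2$. Splitting according to whether $|V(x)-V(x')|\le1$,
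\begin{equation}\label{c1}
\int|V-b|\,d\mu\le\iint|V(x)-V(x')|\le(1+\sqrt2\,W)\sqrt Q\le C(1+W)\sqrt{R_2}.
\end{equation}
Since $\nabla f=f(r+V)$ and $R_1\le\sqrt{R_2}$, \eqref{cheeger} gives
\begin{equation}\label{c2}
\|f-1\|_{W^{1,1}(d\gamma)}\le C(1+W)\sqrt{R_2}+C|b| .
\end{equation}
Next let $a$ satisfy \eqref{center}, and suppose $Q\le\frac12$. The set $\{|V-a|\le1\}$ has $\mu$-measure at least $\frac12$. Integrating $|a-b|\le|V-a|+|V-b|$ over it and using \eqref{c1}, we get $|a-b|\le C(1+W)\sqrt{R_2}$. Now $\|u-\sqrt{E_a}\|_2^2\le CR_2$ by \eqref{v2}, and $\|\sqrt{E_a}-1\|_2^2=2-2e^{-|a|^2/8}\le|a|^2/4$. Hence
\begin{equation}\label{c3}
\|u-1\|_2\le C(1+W)\sqrt{R_2}+|b| .
\end{equation}
If $Q>\frac12$, then $R_2\ge c$ and \eqref{c3} is immediate. For a general centered $u$, apply \eqref{c2} and \eqref{c3} to the approximations of $|u|$ from Lemma \ref{approx}, whose barycenters tend to zero.
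\end{proof}

\begin{proof}[Proof of Theorem \ref{t3}]
\noindent 1. Let $\mu$ be the centered Gaussian measure with covariance $\operatorname{diag}(\lambda^2,1,\dots,1)$, and let $\lambda\to1$. Then $\delta=\frac12(\lambda^{-2}-1)+\ln\lambda\sim(\lambda-1)^2$ and $W\to0$. Comparing the moduli of the characteristic functions at $e_1$, we find for all $a$ and $w=\pm\tau_au$ that
$$
2\|w-1\|_2\ge\|f-E_a\|_1\ge|e^{-\lambda^2/2}-e^{-1/2}|\ge c|\lambda-1| .
$$
Also, the $L^2(dx)$ norms of $\partial_1(w\sqrt\varphi)$ and $\partial_1\sqrt\varphi$ are $\frac1{2\lambda}$ and $\frac12$. So each of the distances in question is at least $c\sqrt\delta$.
\medskip

\noindent 2. We use Gaussian mixtures, as in \cite{ELS}. If $f=\sum p_iE_{a_i}$, then convexity of the Fisher information and the bound $f\ge p_iE_{a_i}$ give
\begin{equation}\label{mix}
\delta(f)\le\sum p_i\ln(1/p_i).
\end{equation}
Take $f=\frac12(E_{ke_1}+E_{-ke_1})$, so that $\delta\le\ln2$, and let $k\to\infty$ with $n$ fixed. Given $a$, choose $z\in\{\pm ke_1\}$ with $|z-a|\ge k$, and let $B$ be the ball of radius $k/2$ about $z$. Uniformly on $B$,
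$$
\rho=\tfrac12\varphi(x-z)(1+o(1)),\qquad\nabla\ln f=k\tanh(kx_1)\,e_1=z+o(1).
$$
Thus, uniformly in $a$,
$$
\mu(B)\to\frac12,\qquad\int_B|\nabla\sqrt\rho|^2dx\to\frac n8,\qquad\int_B|\nabla\sqrt{\varphi}(x-a)|^2dx\to0 .
$$
The left side in part 2 of Theorem \ref{t1} is therefore at least $\frac n8-o(1)$. Moreover,
$$
\int w^2\,\omega\Big(\frac{|\nabla w|}{|w|}\Big)d\gamma=\int\omega\Big(\frac{|\nabla\ln f-a|}2\Big)d\mu\ge\mu(B)\,\omega(k/4)\to\infty .
$$

\noindent 3. The density $f=(1-\frac1k)E_{e_1}+\frac1kE_{-(k-1)e_1}$ is centered, and $\delta(f)\to0$ by \eqref{mix}. However, $\sqrt f\to\sqrt{E_{e_1}}\ne1$ in $L^2(d\gamma)$.
\medskip

\noindent 4. Let $n=1$, and let $\alpha>0$ satisfy $\alpha-1\in C_c^\infty(\R)$. Put $S(y)=\int_0^y\alpha(z)^{-1}dz$ and $\mu=S_\#\gamma$. Then $T=S^{-1}$ and $\rho=(\alpha\varphi)\circ T$. In the variable $y=T(x)$,
$$
V=S(y)-y,\qquad r=\alpha'(y)+y(1-\alpha(y)),\qquad J=\int(\alpha-1-\ln\alpha)\,d\gamma .
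$$
Since $r+V$ is bounded, $u$ is regular.

First take $\alpha=1-(1-s)\chi(y-k)$ with $0<s<1$. Then $|r|\le(2+|y|)\mathbf 1_{\{|y-k|\le2\}}$, so $R_2\to0$ as $k\to\infty$, uniformly in $s$. On the other hand,
$$
\delta\ge J\ge(\ln(1/s)-1)\,\gamma([k-1,k+1]),
$$
which tends to infinity if $s=s_k$ is small enough.

Next take $\alpha=1-(1-k^{-2})\chi(ky)$. Then $J\le Ck^{-1}\ln k\to0$, and also $\int|T'-1|^2d\mu\to0$. Since $S(\pm1/k)=\pm k$, the $\mu$-measure of each of the half-lines $[k,\infty)$ and $(-\infty,-k]$ tends to $\frac12$. Any translate of $\gamma$ gives one of them measure at most $\gamma([k,\infty))$. Hence $\inf_a\|f-E_a\|_1\ge1-o(1)$.
\medskip

\noindent 5. In the same construction take $\alpha=1+s\chi_k/\varphi$ with $\chi_k(y)=\chi(y/k)$, and let $s\to0^+$ with $k$ fixed. Then $r=s\chi_k'/\varphi$, so $R_1=2s$. Also $V=-s\int_0^y\chi_k/\varphi\,dz+o(s)$, uniformly in $y$. Since $\gamma([z,\infty))\ge\frac z{1+z^2}\varphi(z)$,
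$$
\int|V|\,d\mu=2s\int_0^\infty\chi_k(z)\frac{\gamma([z,\infty))}{\varphi(z)}\,dz+o(s)\ge s\ln(1+k^2)+o(s).
$$
The function $G=(\ln f)'=r+V$ is odd in $y$, and $|G|\le\frac12$ for small $s$. So $\min\{|G-a|,1\}+\min\{|G+a|,1\}\ge2|G|$ for every $a$, and
$$
\inf_a\int\min\{|G-a|,1\}\,d\mu\ge\int|G|\,d\mu\ge\Big(\tfrac12\ln(1+k^2)-1+o(1)\Big)R_1 .
$$
Since $k$ is arbitrary, the claim follows.
\end{proof}

\end{document}
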